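# The number of production rates needed in a production-inventory control model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a production-inventory model with compound Poisson demand and lost sales, in which production stops at the storage capacity $b$ and every change of production rate costs $K$. Azcue, Frostig and Muler characterized the optimal strategy for two given rates. Here the rates are also chosen, and we ask how many are needed when $b$ is large. Let $v$ be the variance of the demand per unit time, and suppose first that holding costs are negligible. With two rates, the least long-run average cost is asymptotic to $4Kv\log b/b^2$. Two-threshold strategies attain it, and any strategy that attains it spreads the inventory uniformly over an interval of length $b/2$ in the limit. With three rates the least cost is asymptotic to $8Kv/b^2$, and even a continuum of rates cannot improve the constant $8$. Both results extend to holding costs of the same order as the other costs, the second under a smallness condition.

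## 1 Introduction

A plant that produces at a constant rate for a random demand will sometimes fill its storage and sometimes run out of stock. Adjusting the rate makes both events rarer, but each adjustment has a fixed cost. The usual compromise uses a fast rate and a slow rate. The plant slows down when the inventory reaches a level $y_1$, and speeds up when it falls to a lower level $y_2$.

Doshi, Van der Duyn Schouten and Talman [5] computed the average cost of this rule for finite capacity and compound Poisson demand, and we call it a *Doshi strategy*. Azcue, Frostig and Muler [3] minimized the discounted cost in this model over all strategies. They proved that a band strategy is optimal and gave examples in which no Doshi strategy is. In both papers the two rates are given. Shi, Katehakis, Melamed and Xia [11] optimize the rate, but allow only one.

For Brownian models, Ormeci Matoglu and Vande Vate [10] use linear programming to treat a given finite set of drifts with changeover costs on a bounded interval. Dalang and Vinckenbosch [4] solve the problem of confining a particle to an interval with two given opposite drifts and a switching cost. Ata, Harrison and Shepp [2] allow a general set of drifts but have no switching cost.

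The value of a small number of controls has been studied when switching is free. Onyeze, Sinclair, Hssaine and Banerjee [9] show that the losses at the ends of a store of size $b$ are of order $1/b$ with one rate and exponentially small with two. Kim and Randhawa [6] show that two prices attain the optimal order of loss in a large queue, up to a logarithmic factor.

We ask how the two rates in [3, 5] should be chosen, and what is lost by having only two. Let $G_n(b)$ be the least average cost over all sets of at most $n$ rates and all strategies. For negligible holding costs we prove that, as $b\to\infty$,

$$
G_1(b)\ge \frac cb,\qquad G_2(b)\sim\frac{4Kv\log b}{b^2},\qquad G_3(b)\sim G_\infty(b)\sim\frac{8Kv}{b^2}.
$$

So a third rate divides the cost by an unbounded factor, and further rates gain nothing at leading order. To our knowledge the second and third statements are new.

Our three-rate strategy imitates the cash management rule of Miller and Orr [8]. A similar three-level rule was analyzed by Meneghello, Luchini and Bewley [7]. Bounding average costs by test functions is also a standard method. The new part is the pair of sharp lower bounds, which hold for all choices of rates and all adapted strategies.

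Section 2 gives the model and Section 3 some basic estimates. Section 4 solves the problem with two rates. In Section 5 we solve the limiting Hamilton-Jacobi-Bellman inequalities for all rates at once and obtain a lower bound for $G_\infty$. Section 6 shows that three rates attain this bound, and Section 7 contains examples.

## 2 Model

Demands arrive at the times $\tau_n$ of a Poisson process of rate $\lambda$. Their sizes $Y_n$ are independent copies of a positive random variable $Y$, independent of the arrivals. We write

$$
\mu=\lambda\mathbb E[Y],\qquad v=\lambda \mathbb E[Y^2],\qquad \mu_3=\lambda\mathbb E[Y^3].
$$

The inventory $X_t$ takes values in $[0,b]$, with $X_0=b$. A backlog limit, as in [3], amounts to a shift of the origin. Between demands $X$ grows at the production rate $R_t$, and $X_{\tau_n}=(X_{\tau_n-}-Y_n)^+$.

A *menu* is a set $\Sigma\subset(0,\infty)$. A strategy $\pi=(R_t)$ is *admissible* for $\Sigma$ if it is adapted, right-continuous and piecewise constant, and if $R_t\in\Sigma$ when $X_t<b$ and $R_t=0$ when $X_t=b$. Thus production stops at $b$ and restarts at the next demand. Let $M_t<\infty$ be the number of changes of $R$ in $(0,t]$.

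There are three costs.

- **Holding costs.** These accrue at a bounded measurable rate $h_b(X_t)\ge0$.
- **Shortage penalty costs.** Losing an amount $y$ of a demand costs $p(y)$. We assume that $p$ is non-decreasing, that $p(0)=0$, and that
$$
p(y)\ge p_1y\ \text{ for some } p_1>0,\qquad \mathbb E[Y^2p(Y)]<\infty. \tag{1}
$$
In particular $\mu_3<\infty$.
- **Switching costs.** Each change of $R$, including a stop or a restart, costs $K>0$. Unequal costs are discussed in Remark 4.4.

The average cost of $\pi$ is

$$
G^\pi=\limsup_{m\to\infty}\frac1m\,\mathbb E\Big[\int_0^m h_b(X_t)\,dt+\sum_{\tau_n\le m}p\big((Y_n-X_{\tau_n-})^+\big)+KM_m\Big].
$$

We define $G_n(b)$ as the infimum of $G^\pi$ over all menus with at most $n$ elements and all admissible strategies. We define $G_\infty(b)$ as the infimum for $\Sigma=(0,\infty)$. The demand process, $p$ and $K$ stay fixed as $b\to\infty$, while the menu may depend on $b$.

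**Remark 2.1.** A production cost $a$ per unit adds the constant $a\mu$ to the average cost and replaces $p(y)$ by $p(y)-ay$. It is therefore covered whenever the new penalty satisfies our assumptions.

## 3 Basic Properties

The letters $c,C$ denote positive constants that do not depend on $b$, the menu or the strategy. Define the non-increasing functions

$$
s(x)=\lambda\mathbb E\,p((Y-x)^+),\qquad \ell(x)=\lambda\mathbb E(Y-x)^+ .
$$

By (1), for each fixed $\delta>0$,

$$
\ell\le s/p_1,\qquad s(\delta b)=o(b^{-2}),\qquad \mathbb P(Y>\delta b)=o(b^{-2}). \tag{2}
$$

The generator of $X$ at rate $\sigma\ge0$ is

$$
\mathcal G_\sigma\phi(x)=\sigma\phi'(x)+\lambda\mathbb E\big[\phi((x-Y)^+)-\phi(x)\big].
$$

Time averages need not converge under a general strategy. We therefore fix a limit $\operatorname{Lim}$ along a free ultrafilter on the positive integers. It is linear and lies between $\liminf$ and $\limsup$. For a strategy with $G^\pi<\infty$ put

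$$
\langle\xi\rangle=\operatorname{Lim}\frac1m\mathbb E\int_0^m\xi_t\,dt,\qquad \nu=\operatorname{Lim}\frac{\mathbb EM_m}m,\qquad \iota=\langle 1_{\{R=0\}}\rangle .
$$

The *long-run law* of $X/b$ is the probability measure $\rho_b$ on $[0,1]$ such that $\int\omega\,d\rho_b=\langle\omega(X/b)\rangle$ for continuous $\omega$.

**Proposition 3.1.** *If $G^\pi<\infty$, then*

$$
G^\pi\ge\langle h_b(X)\rangle+\langle s(X)\rangle+K\nu,\qquad \lambda\iota\le\nu. \tag{3}
$$

*If $\phi(x,\sigma)$ is bounded and Borel, and is $C^1$ in $x$ with bounded derivative, then*

$$
\langle\mathcal G_R\phi(X,R)\rangle=-\operatorname{Lim}\frac1m\mathbb E\sum_{0<t\le m}\big[\phi(X_t,R_t)-\phi(X_t,R_{t-})\big]. \tag{4}
$$

*In particular, $\langle\mathcal G_R\phi(X)\rangle=0$ when $\phi$ does not depend on $\sigma$.*

Proof. The compensation formula gives (3), since each demand arriving while $R=0$ forces a restart. For (4), split a jump of $\phi(X_t,R_t)$ into the effect of the demand, with the rate held at $R_{t-}$, and the effect of the change of rate. Apply Dynkin's formula on $[0,m]$ and divide by $m$. All terms are integrable because $\mathbb E\int_0^mR_t\,dt\le b+\mu m$. ∎

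**Proposition 3.2.** *Suppose that on $[0,b]$ we have $|\phi'|\le B/b$ and $|\phi''|\le B/b^2$, and that $\phi''$ is Lipschitz with constant $B/b^3$. Then, for all $\sigma\ge0$,*

$$
\Big|\mathcal G_\sigma\phi(x)-(\sigma-\mu)\phi'(x)-\frac v2\phi''(x)\Big|\le CB\Big(\frac1{b^3}+\frac{s(x)}b\Big).
$$

Proof. Extend $\phi$ to $(-\infty,b]$ so that the three bounds hold up to an absolute factor. Replacing $\phi((x-Y)^+)$ by $\phi(x-Y)$ changes $\mathcal G_\sigma\phi(x)$ by at most $CB\ell(x)/b$. Now use Taylor's formula and $\mu_3<\infty$. ∎

The next result shows that rates close to $\mu$ make it expensive to stay near the boundaries.

**Proposition 3.3.** *Let $\varepsilon\ge0$, $r>0$ and $k=vr/2-\varepsilon-\mu_3r^2$.*

*(a) If all rates in the menu are at least $\mu-\varepsilon$, then $k\,\langle e^{-r(b-X)}\rangle\le CG^\pi$.*

*(b) If all rates in the menu are at most $\mu+\varepsilon$, then $k\,\langle e^{-rX}\rangle\le CG^\pi$.*

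Proof. (a) Let $Q(x)=e^{-r(b-x)}$. Since $Q((x-Y)^+)\ge Q(x)e^{-rY}$,

$$
\mathcal G_\sigma Q\ge rQ\,(\sigma-\mu+vr/2-\mu_3r^2).
$$

From $\langle\mathcal G_RQ(X)\rangle=0$ we get $k\langle Q(X)\rangle\le\mu\iota$, and (3) applies.

(b) Let $P(x)=e^{-rx}$, so that $P((x-Y)^+)=P(x)e^{r(Y\wedge x)}$. The function $y\mapsto(y\wedge r^{-1})^2$ has Lipschitz constant $2/r$ and lies between $y^2-ry^3$ and $y^2$. Hence

$$
(Y\wedge x)^2\ge Y^2-rY^3-\tfrac2r(Y-x)^+ .
$$

Using $e^y\ge1+y+y^2/2$ for $y\ge0$, we obtain

$$
\mathcal G_\sigma P\ge rP\,(\mu-\sigma+vr/2-\mu_3r^2-2\ell).
$$

Thus $k\langle P(X)\rangle\le2\langle\ell(X)\rangle$, and we conclude by (2) and (3). ∎

Taking $\varepsilon=0$ and $r=1/b$ gives the following bound.

**Corollary 3.4.** *If all rates are at least $\mu$, or all are at most $\mu$, then $G^\pi\ge c/b$ for large $b$. In particular $G_1(b)\ge c/b$ for large $b$.*

The strategies we construct are made of stages of two kinds.

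**Proposition 3.5.** *(a) Fix $\sigma>\mu$. Start at $x$ and produce at rate $\sigma$ until a level in $(x,b)$ is reached. The expected duration is at most $b/(\sigma-\mu)$. The expected penalty is at most $S(x)$, where $S$ is finite, non-increasing, independent of $b$, and tends to $0$ at infinity.*

*(b) Let $0<\varepsilon<\mu$, $r=2\varepsilon/v$ and $0<y<x\le b$, with $\ell(y)\le\varepsilon/2$. Start at $x$ and produce at rate $\mu-\varepsilon$, apart from the stops at $b$, until $X\le y$. The expected duration is at most $2b/\varepsilon$. The expected idle time $I$ satisfies*

$$
I\le\frac{e^{-r(b-x)}}{r(\mu-\varepsilon)},
$$

*and the expected number of idle periods is $\lambda I$.*

Proof. (a) The drift of $X$ is at least $\sigma-\mu$, which bounds the duration. Let $S(x)$ be the total expected penalty when rate $\sigma$ is used forever with infinite capacity.

Starting from $0$, the size of the first shortage has the defective density $\lambda\mathbb P(Y>y)/\sigma$, of total mass $\mu/\sigma$. This is the ladder height law of the Cramér-Lundberg process [1]. Therefore

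$$
S(0)=\frac{\lambda}{\sigma-\mu}\int_0^\infty p(y)\,\mathbb P(Y>y)\,dy<\infty .
$$

On each path the total penalty is non-increasing in $x$. It vanishes for large $x$, because the supremum over $t$ of cumulative demand minus $\sigma t$ is almost surely finite. Dominated convergence gives $S(x)\to0$.

(b) On $(y,b]$ the drift of $X$ is at most $-\varepsilon+\ell(y)\le-\varepsilon/2$, which bounds the duration. To bound $I$, do not truncate the last jump at $0$. We have

$$
\lambda\mathbb E[e^{-rY}-1]\le-\mu r+vr^2/2=-r(\mu-\varepsilon).
$$

So the positive process $e^{-r(b-X_t)}$ has non-positive drift during production, and drift at most $-r(\mu-\varepsilon)$ while idle. Dynkin's formula gives the bound on $I$. Finally, idle periods end at rate $\lambda$. ∎

## 4 Two production rates

Throughout this section we assume that

$$
\frac{b^2}{\log b}\,h_b(bu)\to H(u)\quad\text{uniformly on }[0,1], \tag{5}
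$$

with $H$ continuous and non-decreasing. Holding costs that are uniformly $o(\log b/b^2)$ correspond to $H=0$. For $0<\beta<1$ put

$$
J(\beta)=\frac{Kv}{\beta(1-\beta)}+\frac1\beta\int_0^\beta H(u)\,du .
$$

**Proposition 4.1.** *We have $\liminf_{b\to\infty} b^2G_2(b)/\log b\ge\min_\beta J(\beta)$.*

Proof. It suffices to consider a sequence $b\to\infty$ and strategies with at most two rates such that $G^\pi=O(\log b/b^2)$. By Corollary 3.4, for large $b$ the rates are $\sigma_1=\mu+\varepsilon_1$ and $\sigma_2=\mu-\varepsilon_2$ with $\varepsilon_i>0$. Passing to a subsequence, we may assume that

$$
\frac{v\log b}{2b\,\varepsilon_i}\to\alpha_i\in[0,\infty],\qquad \frac{b^2\nu}{\log b}\to\hat\nu<\infty,\qquad \rho_b\to\rho\ \text{ weakly}.
$$

*First step: the support of $\rho$.* Let $0<a<\alpha_1$ and apply Proposition 3.3(b) with $\varepsilon=\varepsilon_1$ and $r=\log b/(ab)$. Then $k/r\to\frac v2(1-a/\alpha_1)>0$, and so

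$$
\int b^{-u/a}\,\rho_b(du)=O(1/b).
$$

Hence $\rho_b([0,a'])\to0$ for every $a'<a$. Proposition 3.3(a) gives the corresponding statement at the upper end. Therefore $\rho$ is carried by $[\alpha_1,1-\alpha_2]$. In particular $\alpha:=\alpha_1+\alpha_2\le1$.

*Second step: the density of $\rho$.* Let $\omega\ge0$ be smooth on $[0,1]$ and put $\chi(x)=\int_{x/b}^1\omega$. Then $0\le\chi\le\|\omega\|_1$ and $\chi(b)=0$. Apply (4) to $\chi(x)1_{\{\sigma=\sigma_1\}}$. Changes into $\sigma_1$ alternate with changes out of it, so their frequency is at most $\nu/2$. This gives

$$
j:=-\big\langle 1_{\{R=\sigma_1\}}\mathcal G_{\sigma_1}\chi(X)\big\rangle\le\tfrac12\nu\|\omega\|_1. \tag{6}
$$

Since $\langle\mathcal G_R\chi(X)\rangle=0$ and $\mathcal G_0\chi(b)\ge0$, we also have $\langle 1_{\{R=\sigma_2\}}\mathcal G_{\sigma_2}\chi(X)\rangle\le j$. By Proposition 3.2 and (3), it follows that

$$
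\frac{\varepsilon_i}b\big\langle 1_{\{R=\sigma_i\}}\,\omega(X/b)\big\rangle\le\tfrac12\nu\|\omega\|_1+O(b^{-2}),\qquad i=1,2.
$$

Multiply by $b/\varepsilon_i=(2\alpha_i/v+o(1))\,b^2/\log b$ and add the two inequalities. As $\iota\to0$, we obtain

$$
\int\omega\,d\rho\le\frac{\alpha\hat\nu}v\,\|\omega\|_1 .
$$

So $\alpha\hat\nu>0$, and $\rho$ has a density bounded by $1/\beta$, where $\beta=v/(\alpha\hat\nu)$.

*Third step: the cost.* The first two steps give

$$
\alpha+\beta\le1,\qquad \hat\nu=\frac v{\alpha\beta}\ge\frac v{\beta(1-\beta)}. \tag{7}
$$

Since $H$ is non-decreasing, the density bound also gives $\int H\,d\rho\ge\beta^{-1}\int_0^\beta H$. By (3), the lower limit of $b^2G^\pi/\log b$ along the subsequence is at least $J(\beta)$. ∎

**Proposition 4.2.** *Fix $\sigma_1>\mu$ and $0<\delta<\beta<1$. The Doshi strategy with $y_2=\delta b$, $y_1=\beta b$ and slow rate*

$$
\sigma_2=\mu-\frac{v\log b}{2(1-\beta)b} \tag{8}
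$$

*satisfies*

$$
\frac{b^2}{\log b}\,G^\pi\to\frac{Kv}{(\beta-\delta)(1-\beta)}+\frac1{\beta-\delta}\int_\delta^\beta H .
$$

Proof. The process regenerates whenever it slows down at $\beta b$. A cycle consists of a slow stage, of length $\tau$, followed by a fast stage.

Put $\varepsilon=\mu-\sigma_2$. By (2), Proposition 3.5(b) applies for large $b$, and here $e^{-r(b-\beta b)}=1/b$. Thus $\mathbb E\tau=O(b^2/\log b)$ and $I=O(1/\log b)$. For each $\eta>0$, the expected number of demands larger than $\eta b$ in the slow stage tends to $0$, again by (2). Hence $X_\tau/b\to\delta$ in probability.

For smooth $\omega$, apply Dynkin's formula and Proposition 3.2 to $\phi(x)=\int_0^{x/b}\omega$. This gives

$$
\frac\varepsilon b\,\mathbb E\int_0^\tau\omega(X_t/b)\,dt=\phi(\beta b)-\mathbb E\phi(X_\tau)+O\Big(\frac{\mathbb E\tau}{b^2}+\frac Ib\Big)\longrightarrow\int_\delta^\beta\omega .
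$$

The limit extends to continuous $\omega$ by uniform approximation. In particular

$$
\mathbb E\tau\sim\frac{2(\beta-\delta)(1-\beta)\,b^2}{v\log b}.
$$

The fast stage has mean length $O(b)$, so its duration and holding cost are negligible. The expected switching cost of a cycle is $2K+O(I)$. The expected penalty is at most $s(\delta b)\mathbb E\tau+\mathbb ES(X_\tau)$, which tends to $0$. The renewal-reward theorem gives the result. ∎

Together, these two propositions solve the problem with two rates.

**Theorem 4.3.** *Under (5),*

$$
\lim_{b\to\infty}\frac{b^2}{\log b}\,G_2(b)=\min_{0<\beta<1}\Big\{\frac{Kv}{\beta(1-\beta)}+\frac1\beta\int_0^\beta H\Big\},
$$

*and Doshi strategies attain this limit.*

*If $H=0$, the limit is $4Kv$. In that case every family of two-rate strategies with $G^\pi\sim G_2(b)$ satisfies*

$$
\frac1{\sigma_1-\mu}+\frac1{\mu-\sigma_2}\sim\frac b{v\log b},
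$$

*and every weak limit point of its long-run laws $\rho_b$ is uniform on an interval of length $1/2$.*

Proof. Take a minimizing $\beta$ in Proposition 4.2 and let $\delta\to0$ slowly enough with $b$. With Proposition 4.1, this proves the first assertion.

If $H=0$ and $G^\pi\sim G_2(b)$, then $\hat\nu\le4v$ along every subsequence considered in Proposition 4.1. By (7), $\alpha=\beta=1/2$, which gives the relation between the rates. Moreover $\rho$ has density at most $2$ and is carried by an interval of length $1/2$, so it is uniform there. ∎

**Remark 4.4.** In [3], a change from phase $i$ to phase $j$ costs $K_{ij}$, where $0$ is the idle phase. Suppose that $K_{01},K_{02}>0$, $K_{12}+K_{21}>0$ and $K_{12}\le K_{10}+K_{02}$. Then Theorem 4.3 holds with $2K=K_{12}+K_{21}$.

Indeed, we still have $\iota\le CG^\pi$. Restarts contribute only $O(\iota/b)$ to (6), because $\chi(b)=0$. So $\nu/2$ can be replaced there by the frequency of direct changes from phase 2 to phase 1. Between two such changes the plant returns to phase 2, at a cost of at least $K_{12}$. The proof of Proposition 4.2 is unchanged.

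## 5 Hamilton Jacobi Bellman inequalities

In this section and the next we assume that

$$
b^2h_b(bu)\to H(u)\quad\text{uniformly on }[0,1], \tag{9}
$$

with $H$ Lipschitz. We use the notation

$$
z=\frac{2x}b-1,\qquad \theta=\frac{(\sigma-\mu)b}v,\qquad \hat H(z)=\frac{H((1+z)/2)}{2Kv},\qquad L_\theta f=f''+\theta f' .
$$

For $\phi(x)=Kf(z)$ we then have

$$
(\sigma-\mu)\phi'(x)+\frac v2\phi''(x)=\frac{2Kv}{b^2}L_\theta f(z). \tag{10}
$$

To prove a lower bound of the form $2Kv\gamma/b^2$, we look for functions $f_\theta$ on $[-1,1]$ such that

$$
L_\theta f_\theta+\hat H\ge\gamma,\qquad f_\theta\le1+f_{\theta'}\qquad\text{for all }\theta,\theta'\in\mathbb R .
$$

The second condition says that all the graphs fit in one strip of height $1$. For $H=0$ and $\gamma=4$, we show that the strip between $z^2$ and $1+z^2$ works.

Let $T_\theta$ solve $L_\theta T_\theta=-2$ with $T_\theta(\pm1)=0$. It is jointly smooth in $(\theta,z)$, with $T_0(z)=1-z^2$ and

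$$
T_\theta(z)=\frac2\theta\Big(\coth\theta-z-\frac{e^{-\theta z}}{\sinh\theta}\Big),\qquad\theta\ne0 .
$$

**Lemma 5.1.** *Let $|\theta|\le7/4$ and $\Delta(\theta,z)=2-2T_\theta(z)-z^2$. Then*

$$
0\le\Delta(\theta,z)\le1-\frac{1-z^2}{60}.
$$

*Moreover, $\Delta$ vanishes only at $(0,0)$, where its Hessian is positive definite.*

Proof. We have $\Delta(0,z)=z^2$. For $\theta\ne0$, write $\frac14\theta\sinh\theta\;\Delta=\sum_{n\ge2}c_n\theta^n/n!$, where

$$
c_n=\frac n2\Big(1-\frac{z^2}2\Big)-1+z^n\quad(n\text{ even}),\qquad c_n=z-z^n\quad(n\text{ odd}).
$$

The terms with $n\le4$ add up to

$$
\theta^2\Big(\frac z2+\frac{\theta(1-z^2)}6\Big)^2+\frac{\theta^4}{72}(1+z^2+z^4).
$$

The even terms with $n\ge6$ are positive. Since $|\theta|\le2$, the odd terms with $n\ge5$ have total absolute value at most

$$
|z|\,\theta^4\,\frac{\sinh2-10/3}{16}\le\frac{|z|\,\theta^4}{50}\le\frac{\theta^4}{100}(1+z^2).
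$$

Hence $\Delta>0$. The quadratic part of $\Delta$ at the origin is $z^2+\frac23\theta z+\frac16\theta^2$, which is positive definite.

For the upper bound we may assume $\theta>0$, by symmetry. Let $e(z)=1-\Delta(\theta,z)$ and $\Lambda(\theta)=\coth\theta-1/\theta$. Then $e(\pm1)=0$, $e'(1)=4\Lambda(\theta)-2$ and $e'''>0$. Hermite interpolation gives, for some $\xi\in[-1,1]$,

$$
e(z)=(1-2\Lambda(\theta))(1-z^2)+\tfrac16e'''(\xi)(z+1)(z-1)^2 .
$$

The last term is non-negative, $\Lambda$ is increasing, and $\Lambda(7/4)<0.491$. Thus $e(z)\ge(1-z^2)/60$. ∎

So $2-2T_\theta$ fits in the strip for moderate drifts. Larger drifts need a different solution.

**Lemma 5.2.** *For $\theta\ge7/4$ there are a function $f^0_\theta$ and a number $d(\theta)>0$, both continuous in $\theta$, such that*

$$
L_\theta f^0_\theta=4,\qquad z^2+d(\theta)\le f^0_\theta(z)\le1+z^2-d(\theta).
$$

Proof. Put $y=\theta(1+z)-1\in[-1,2\theta-1]$ and

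$$
g(y)=2(\theta+1)(e^{-y}-1+y)-y^2 .
$$

Since $g''+g'=2\theta-2y$, the function $z^2+g(y)/\theta^2$ solves $L_\theta f=4$. We claim that $0\le g<\theta^2$ on $[-1,2\theta-1]$.

The derivative $g'$ is concave, with $g'(0)=0$ and $g''(0)>0$. So $g$ decreases to $g(0)=0$, increases up to a point $y_*>0$, and decreases afterwards. At the endpoints,

$$
g(-1)<1.44\,\theta+0.44<\theta^2,\qquad g(2\theta-1)>4\theta-5>0 .
$$

The equation $g'(y_*)=0$ gives $g(y_*)=\theta^2-(y_*-\theta)^2$. Also $y_*\ne\theta$, because $g'(\theta)=2-2(1+\theta)e^{-\theta}>0$. This proves the claim.

Now define $2d(\theta)=1-\theta^{-2}\max_{[-1,2\theta-1]} g$ and $f^0_\theta=z^2+g(y)/\theta^2+d(\theta)$. ∎

With the reflection $(\theta,z)\mapsto(-\theta,-z)$, the two lemmas settle the case $H=0$. To include holding costs, let $U_\theta$ solve $L_\theta U_\theta=-\hat H$ with $U_\theta(\pm1)=0$, and define

$$
\gamma=\inf_{\theta\in\mathbb R,\ |z|<1}\frac{4+2U_\theta(z)}{T_\theta(z)},\qquad \Phi_\theta=2+U_\theta-\frac\gamma2T_\theta . \tag{11}
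$$

Then $L_\theta\Phi_\theta=\gamma-\hat H$ and $\Phi_\theta(\pm1)=2$.

**Proposition 5.3.** *There is an absolute constant $\eta_0>0$ such that the following hold whenever $\|\hat H\|_\infty\le\eta_0$.*

*(a) The infimum in (11) is attained at a point $(\theta_*,z_*)$, and $3\le\gamma-\hat H\le5$. If $H=0$, then $\gamma=4$ and we can take $\theta_*=z_*=0$.*

*(b) There are a function $w:[-1,1]\to[0,1]$ and functions $f_\theta$, depending measurably on $\theta\in\mathbb R$, such that*

$$
L_\theta f_\theta=\gamma-\hat H,\qquad w\le f_\theta\le1+w .
$$

Proof. For the moment, restrict the infimum in (11) to $|\theta|\le7/4$. It is attained at some $(\theta_*,z_*)$, because the ratio tends to infinity as $|z|\to1$.

All limits in this proof are taken as $\|\hat H\|_\infty\to0$. Integrating the equation for $U_\theta$ shows that $U\to0$ in $C^2$, jointly in $(\theta,z)$, for $\theta$ in any bounded set. By Lemma 5.1, $T_\theta(z)\le1$ on the restricted range, with equality only at the origin. Hence $\gamma\to4$ and $(\theta_*,z_*)\to(0,0)$. We may assume that $3\le\gamma-\hat H\le5$ and $|z_*|\le1/10$. Put

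$$
w(z)=\Big(\frac{z-z_*}{1-z_*z}\Big)^2 .
$$

Then $w(\pm1)=1$, $w\to z^2$ in $C^2$, and

$$
w(z)\ge\tfrac45(z-z_*)^2,\qquad 1-w(z)\ge\tfrac45(1-z^2). \tag{12}
$$

*First case: $|\theta|\le7/4$.* Take $f_\theta=\Phi_\theta$. The function $\Phi_\theta(z)-w(z)$ tends to $\Delta$ in $C^2$. By Lemma 5.1, it is eventually convex on a fixed disc around the origin and positive outside that disc. It vanishes together with its gradient at $(\theta_*,z_*)$, since both $\Phi$ and $w$ have an interior minimum equal to $0$ there. So it is non-negative.

Next, $1+w-\Phi_\theta$ differs from $1-\Delta$ by a function that vanishes at $z=\pm1$ and tends to $0$ in $C^1$. This difference is $o(1)(1-z^2)$. By Lemma 5.1, eventually $1+w-\Phi_\theta\ge0$.

*Second case: $\theta\ge\Theta$, for a large absolute constant $\Theta$.* Let $\psi$ solve $L_\theta\psi=\gamma-\hat H$ with $\psi'(-1)=4/\theta$ and $\psi(z_*)=0$. Then $\theta\psi'(z)$ is a weighted average of $4$ and of values of $\gamma-\hat H$, so $3/\theta\le\psi'\le5/\theta$. Take

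$$
f_\theta(z)=1+\psi(z)-\theta^{-3/2}+\tfrac1{10}e^{-\theta(1+z)} .
$$

We check the two bounds using (12).

- If $z\le-1/2$, then $\psi\le0$ and $w>1/10$, so $f_\theta\le1+w$.
- If $z\ge-1/2$, then $f_\theta-1-w\le8\theta^{-2}-\theta^{-3/2}+e^{-\theta/2}$, which is negative for large $\theta$.
- If $z\ge1/2$, then $\psi\ge1/\theta$, so $f_\theta\ge1\ge w$.
- If $z\le1/2$, then $f_\theta-w\ge\frac25(1+z)+\frac1{10}e^{-\theta(1+z)}-7/\theta$. The first term exceeds $7/\theta$ when $1+z\ge18/\theta$. Otherwise the second term does, for large $\theta$.

*Third case: $7/4<\theta<\Theta$.* Take $f_\theta=f^0_\theta+U_\theta-(\gamma/2-2)T_\theta$. On this range $f_\theta-f_\theta^0\to0$ uniformly, and $d(\theta)$ is bounded away from $0$. So eventually $w\le f_\theta\le1+w$.

The values $\theta<-7/4$ are handled by reflection.

Finally, for every $\theta$ the function $\Phi_\theta-f_\theta$ solves $L_\theta f=0$, so it is monotone. It is non-negative at $\pm1$, and hence $\Phi_\theta\ge f_\theta\ge0$ everywhere. Thus the restricted infimum equals the full infimum in (11). ∎

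We now transfer this solution to the compound Poisson model.

**Proposition 5.4.** *If $\|\hat H\|_\infty\le\eta_0$, then $\liminf_{b\to\infty}b^2G_\infty(b)\ge2Kv\gamma$.*

Proof. Fix $A\ge1$. With $z$ and $\theta$ as above, define

$$
\phi(x,\sigma)=\begin{cases}Kf_\theta(z),&\sigma>0,\ |\theta|\le A,\\ K(1+\gamma z/\theta),&\sigma>0,\ |\theta|>A,\\ K,&\sigma=0.\end{cases}
$$

Since $w\le1\le1+w$, all these values lie between $K(w-\gamma/A)$ and $K(1+w+\gamma/A)$. By (4), every strategy with finite cost satisfies

$$
\langle\mathcal G_R\phi(X,R)\rangle\le(1+2\gamma/A)K\nu. \tag{13}
$$

Because $0\le f_\theta\le2$, we have $|f_\theta'|\le1$ at some point. The differential equation then bounds $f_\theta'$, $f_\theta''$ and the Lipschitz constant of $f_\theta''$, uniformly for $|\theta|\le A$. For $|\theta|>A$ we have $L_\theta(1+\gamma z/\theta)=\gamma\ge\gamma-\hat H$.

Proposition 3.2, (9) and (10) therefore give, uniformly in $x$ and in $\sigma>0$,

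$$
\mathcal G_\sigma\phi(x,\sigma)\ge\frac{2Kv\gamma}{b^2}-h_b(x)-\frac{C_A\,s(x)}b-o(b^{-2}).
$$

For $\sigma=0$ the left side is $0$. Averaging and using (13), we obtain

$$
\frac{2Kv\gamma}{b^2}\le\Big(1+\frac{2\gamma}A\Big)K\nu+\langle h_b(X)\rangle+\frac{C_A}b\langle s(X)\rangle+\frac{2Kv\gamma}{b^2}\,\iota+o(b^{-2}).
$$

By (3), the right side is at most $(1+2\gamma/A+o(1))G^\pi+o(b^{-2})$, uniformly over strategies. Let $b\to\infty$ and then $A\to\infty$. ∎

## 6 Three production rates

Assume that $\|\hat H\|_\infty\le\eta_0$. Fix any two rates with $0<\sigma_-<\mu<\sigma_+$, and put

$$
\sigma_*=\mu+\frac{\theta_*v}b,\qquad x_*=\frac{(1+z_*)\,b}2 .
$$

For small $\delta>0$, the strategy $\pi_\delta$ repeats the following cycle.

1. Produce at rate $\sigma_*$ until $X$ leaves $(\delta b,(1-\delta)b)$. Go to stage 2 if it leaves at the top, and to stage 3 otherwise.
2. Produce at rate $\sigma_-$, apart from the stops at $b$, until $X\le x_*$. Start a new cycle if $X\ge x_*-\delta b$ at that time, and go to stage 3 otherwise.
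3. Produce at rate $\sigma_+$ until $X=x_*$, and start a new cycle.

At time $0$ the strategy is in stage 2.

**Proposition 6.1.** *For small $\delta$ we have $\limsup_{b\to\infty}b^2G^{\pi_\delta}\le2Kv\gamma+C\delta$, with $C$ independent of $\delta$.*

Proof. Every cycle starts at a point $x\in[x_*-\delta b,x_*]$, and the estimates below are uniform in $x$. Let $\tau$ be the length of stage 1 and put $\phi(x)=K\Phi_{\theta_*}(z)$. Then $\phi(x_*)=0$, $\phi(0)=\phi(b)=2K$ and $|\phi'|\le C/b$. Hence

$$
|\phi(X_\tau)-\phi(x)-2K|\le C\delta .
$$

By Proposition 3.2, (2) and (10), on $(\delta b,b)$ we have

$$
\mathcal G_{\sigma_*}\phi+h_b=\frac{2Kv\gamma+o(1)}{b^2}.
$$

By Proposition 5.3(a), $\mathcal G_{\sigma_*}\phi$ lies between two positive multiples of $b^{-2}$ there. Dynkin's formula now gives $cb^2\le\mathbb E\tau\le Cb^2$ and

$$
2K+\mathbb E\int_0^\tau h_b(X_t)\,dt\le\frac{2Kv\gamma+o(1)}{b^2}\,\mathbb E\tau+C\delta. \tag{14}
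$$

We show that the remaining expected cost of the cycle is $o(1)$. By Proposition 3.5, stages 2 and 3 have mean length $O(b)$, so their holding cost is $O(1/b)$. The expected number of stops at $b$ tends to $0$, because stage 2 starts at distance $\delta b$ from $b$.

Stages 1 and 2 take place above $\delta b$ and have mean length $O(b^2)$. By (2), their expected penalty is $o(1)$, and so is the probability that they contain a demand larger than $\delta b/2$. Without such a demand, only one of stages 2 and 3 occurs, and stage 3 can only start at or above $\delta b/2$. Thus the expected switching cost is $2K+o(1)$. The expected penalty in stage 3 is at most $S(\delta b/2)+o(1)S(0)=o(1)$.

By (14), the expected cost of each cycle, given the past, is at most $(2Kv\gamma+C\delta+o(1))/b^2$ times its expected length. Sum this over the cycles that start before time $m$. For fixed $b$, the same duration estimates bound the expected remaining length of the cycle in progress at time $m$, uniformly in $m$. The initial stage has finite expected cost. Dividing by $m$ and letting $m\to\infty$ gives the result. ∎

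The constant has a probabilistic form. Let $B$ be a Brownian motion with drift $\theta v$ and variance $v$ per unit time, started at $u=(1+z)/2$. Let $\zeta$ be its exit time from $(0,1)$. Then $\mathbb E\zeta=T_\theta(z)/(4v)$ and $\mathbb E\int_0^\zeta H(B_t)\,dt=KU_\theta(z)$.

Since $G_\infty\le G_n\le G_3$ for $n\ge3$, Propositions 5.4 and 6.1 prove our main result.

**Theorem 6.2.** *Assume (9), with $H$ Lipschitz and $0\le H\le2\eta_0Kv$. Then, for every $n$ with $3\le n\le\infty$,*

$$
\lim_{b\to\infty}b^2G_n(b)=\min_{\theta\in\mathbb R,\ 0<u<1}\frac{2K+\mathbb E\int_0^\zeta H(B_t)\,dt}{\mathbb E\zeta}.
$$

*If $H=0$, the limit is $8Kv$, and it is attained with any fixed menu $\{\sigma_-,\mu,\sigma_+\}$ such that $0<\sigma_-<\mu<\sigma_+$.*

Under these assumptions, (5) holds with limit $0$. So $G_2(b)/G_3(b)$ is of order $\log b$, and it is asymptotic to $\frac12\log b$ when $H=0$. We have not estimated $\eta_0$, and we do not know for which larger holding costs three rates remain asymptotically optimal.

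**Remark 6.3.** Let $V_0(b)$ be the optimal cost for a given menu with discount rate $q$, as in [3]. Theorems 4.3 and 6.2 remain true if the optimal average cost of each menu is replaced by $\liminf_{q\downarrow0}qV_0(b)$.

For the lower bounds, choose $q_m\downarrow0$ realizing this lower limit, and strategies within $1$ of the optimum at each $q_m$. Define $\langle\xi\rangle=\operatorname{Lim}q_m\mathbb E\int_0^\infty e^{-q_mt}\xi_t\,dt$, and define $\nu$ similarly. The additional terms in (4) and (6) are $O(q_m)$, so the proofs are unchanged. The upper bounds carry over because the upper limit of Abel means is at most that of Cesàro means.

## 7 Examples

### 7.1 First Example: no holding costs

Take the demand and penalty of the first example in [3]: $\lambda=2$, exponential demands with parameter $3/2$, and $p(y)=0.8+0.4y$ for $y>0$. Then $\mu=4/3$ and $v=16/9$. Let $h_b=0$ and $K=3/2$, which matches the value $K_{12}+K_{21}=3$ used there.

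The rates $3$ and $3/2$ of that example both exceed $\mu$, so their cost is at least $c/b$ by Corollary 3.4. Keep the rate $3$ and lower the other rate to

$$
\sigma_2=\frac43-\frac{16\log b}{9b}.
$$

A Doshi strategy with $y_1=b/2$ then has cost asymptotic to $\frac{32}3\log b/b^2$, and no pair of rates does better at leading order.

With the menu $\{1,\,4/3,\,3\}$ the optimal cost is asymptotic to $\frac{64}3b^{-2}$, and no menu does better at leading order. These three rates do not depend on $b$. By Theorem 4.3, an asymptotically optimal pair must depend on $b$.

### 7.2 Second Example: linear holding costs

Let $h_b(x)=\kappa x\log b/b^3$ with $\kappa>0$, so that $H(u)=\kappa u$ in (5). The minimizer in Theorem 4.3 is the unique root in $(0,1/2)$ of

$$
\kappa\,\beta^2(1-\beta)^2=2Kv\,(1-2\beta).
$$

For $\kappa=27Kv/2$ this gives $\beta=1/3$. The plant slows down at $b/3$, its slow rate is $\mu-3v\log b/(4b)$ by (8), and $G_2(b)\sim\frac{27}4Kv\log b/b^2$.
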